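\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DEC}{\mathrm{DEC}}

\title{A complexity dichotomy for decomposition with respect to outputs of Boolean control networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Zou and Zhu says that a Boolean control network (BCN) is decomposable with respect to outputs exactly when its transition graphs have a certain equal vertex partition. This paper classifies the complexity of testing that condition for every fixed number $m$ of inputs, order $d\ge1$, and bound $w\le\infty$ on the size of the indistinguishability classes. First, for $m=0$ and $d=1$, the condition is replaced by an explicit parity test, which runs in time $O(N\log N)$ on $N$ states. Second, for $d=1$ and classes of at most six states, a local consistency test is proved to be exact. Third, for networks in algebraic form, the problem is shown to be polynomial if $w<\max\{8,2^{d+1}\}$, or if $m=0$ and either $d=1$ or $w<\infty$, and to be NP-complete in all other cases. The hard cases become NEXP-complete when the logical functions are given by circuits. Finally, for every $\varepsilon>0$, it is NP-hard to distinguish undecomposable $n$-node networks from those having a decomposition of order at least $(1-\varepsilon)n$.
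\end{abstract}

\section{Introduction}

Boolean networks (BNs) go back to the work of Kauffman (1969) on gene regulation. A BN with control inputs is called a Boolean control network (BCN). The semi-tensor product represents a BCN with $n$ nodes by matrices acting on its $N=2^n$ states, and much of control theory has been developed in this representation (Cheng, Qi, \& Li, 2011).

One structural problem is to choose coordinates in which some variables never influence the output. Cheng, Li and Qi (2010) obtained such a normal form under a regularity assumption. Zou and Zhu (2014) removed the assumption. Their main theorem states that $d$ variables can be split off if and only if the states admit a \emph{common concolorous perfect equal vertex partition} (CC-PEVP) with blocks of size $2^d$. They also showed that this partition refines the indistinguishability classes, which narrows the search for it.

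Later papers treat the Kalman decomposition (Zou \& Zhu, 2015) and give an algorithm for the maximum decomposition (Zou \& Zhu, 2017). Li and Zhu (2023) and Li, Feng, Cheng and Jia (2024) study the stricter problem in which the retained subsystem must be observable. Recently, Liu and Zhu (2026) characterized this stricter decomposition by the condition that all indistinguishability classes have the same size. The partition is then forced. In the original problem the classes may have to be split, and the splittings of different classes constrain one another. To our knowledge, the complexity of that problem has not been determined. The NP-hardness of observability (Laschov, Margaliot, \& Even, 2013) does not settle it, because that result measures size by the logical equations, whereas the classes can be computed in time polynomial in $N$.

In this paper we classify the problem by the number of inputs, the order, and the size of the largest class. In each case we either replace the existence of a CC-PEVP by a constructive test that is polynomial in $N$, or prove that there is no such test unless $\mathrm{P}=\mathrm{NP}$. Without inputs and with unrestricted classes, order one can be decided in nearly linear time, and every higher order is NP-complete. With inputs, order one is polynomial for classes of at most six states and NP-complete for classes of at most eight states. All the hardness results hold with a single output, and those with inputs hold for globally controllable BCNs.

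The paper is arranged as follows. Section 2 states the problem and the main theorem. Section 3 gives the tests for BNs, and Section 4 gives the test for BCNs with small classes. Section 5 proves the hardness results and completes the classification. Section 6 concludes.

\section{Preliminaries and Problem Statement}

Let $\delta_N^i$ be the $i$th column of the identity matrix $I_N$, and let $\delta_N[i_1,\dots,i_r]$ be the logical matrix with columns $\delta_N^{i_1},\dots,\delta_N^{i_r}$. A BCN with $n$ state variables, $m$ inputs and $p$ outputs has the algebraic form
\begin{equation}\label{bcn}
x(t+1)=Lu(t)x(t),\qquad y(t)=Hx(t),
\end{equation}
where products are semi-tensor products, $L=[L_1,\dots,L_{2^m}]$, and $L_j$ and $H$ are logical matrices of sizes $N\times N$ and $2^p\times N$, with $N=2^n$. Put $A=\{1,\dots,N\}$ and define maps $f_j$ and $h$ on $A$ by
\[
L_j\delta_N^a=\delta_N^{f_j(a)},\qquad H\delta_N^a=\delta_{2^p}^{h(a)}.
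\]
We call $h(a)$ the \emph{color} of $a$. Any such maps on a set of $2^n$ states define a BCN. The BCN is \emph{globally controllable} if every state can be steered to every state.

BCN \eqref{bcn} is \emph{decomposable with respect to outputs of order $d$} if, for some permutation matrix $T$, the coordinates $z=Tx=z^{[1]}z^{[2]}$ satisfy
\[
z^{[1]}(t+1)=G_1u(t)z^{[1]}(t),\qquad z^{[2]}(t+1)=G_2u(t)z(t),\qquad y(t)=Mz^{[1]}(t),
\]
where $z^{[2]}$ represents $d$ Boolean variables and $G_1,G_2,M$ are logical matrices. It is \emph{undecomposable} if no order $d\ge1$ is possible.

Let $\pi$ and $\pi'$ be partitions of sets $X$ and $X'$. A map $\varphi:X\to X'$ \emph{respects} $(\pi,\pi')$ if it sends each block of $\pi$ into a block of $\pi'$. Equivalently, the preimage of each block is a union of blocks.

\begin{definition}
A \emph{$k$-partition} of \eqref{bcn} is a partition $\mathcal S$ of $A$ into blocks of size $k$ such that $h$ is constant on each block and every $f_j$ respects $(\mathcal S,\mathcal S)$.
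\end{definition}

This is a CC-PEVP with blocks of size $k$.

\begin{proposition}[Zou \& Zhu, 2014, Theorem 2]\label{zz}
BCN \eqref{bcn} is decomposable with respect to outputs of order $d$ if and only if it has a $k$-partition with $k=2^d$. A suitable $T$ sends the $i$th state of the $l$th block to the state $(l-1)k+i$.
\end{proposition}

Two states are \emph{indistinguishable} if they produce the same outputs under every input sequence. We refer to the equivalence classes simply as \emph{classes}, and call the size of the largest class the \emph{width} of the BCN. Each $f_j$ maps every class into a class. States in one block of a $k$-partition remain in a common block under every input sequence, so they are indistinguishable. This gives the following form of Corollary 1 of Zou and Zhu (2014).

\begin{lemma}\label{local}
A $k$-partition is the same as a choice, for each class $C$, of a partition $\pi_C$ of $C$ into $k$-sets, such that $f_j|_C$ respects $(\pi_C,\pi_{C'})$ whenever $f_j(C)\subset C'$.
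\end{lemma}

A BCN in \emph{algebraic form} is given by the tables of $f_j$ and $h$, and operations on table entries have unit cost. The classes can then be computed in time $O(2^mN\log N)$ (Hopcroft, 1971). A BCN in \emph{logical form} is given by Boolean circuits for its update and output functions.

Fix $m\ge0$, $d\ge1$ and $w\in\{1,2,\dots,\infty\}$. The problem $\DEC(m,d,w)$ asks whether a given BCN with $m$ inputs and width at most $w$ is decomposable with respect to outputs of order $d$. Our main result is the following.

\begin{theorem}\label{main}
For BCNs in algebraic form, $\DEC(m,d,w)$ can be decided, and $T$ can be constructed when it exists, in polynomial time in each of the following cases:
\begin{enumerate}
\item[(i)] $m=0$ and $d=1$;
\item[(ii)] $m=0$ and $w<\infty$;
\item[(iii)] $w<\max\{8,2^{d+1}\}$.
\end{enumerate}
In every other case, $\DEC(m,d,w)$ is NP-complete in algebraic form and NEXP-complete in logical form. The hardness holds for networks with one output which, if $m\ge1$, are also globally controllable.
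\end{theorem}

\section{Conditions for the decomposability of Boolean networks}

In this section $m=0$ and $f=f_1$. Let $P$ be the set of periodic states, and call the other states \emph{transient}. Put $\ch(a)=f^{-1}(a)\setminus P$. With these sets of children, $A$ is a forest whose roots are the periodic states.

A \emph{type} is, recursively, a pair $\theta=(h(\theta),\omega(\theta))$ consisting of a color and a finite set of types, nested to finite depth. We assign a type $\tau(a)$ to each state, starting at the leaves, by
\[
\tau(a)=(h(a),\omega(a)),\qquad \omega(a)=\odd(\ch(a)).
\]
Here $\odd(U)$ is the set of types taken by an odd number of states of $U$. For disjoint sets, $\odd(U\cup V)=\odd(U)\triangle\odd(V)$, where $\triangle$ is the symmetric difference. This labelling is the tree labelling of Aho, Hopcroft and Ullman (1974) with multiplicities reduced modulo two. A related cancellation of symmetric parts is used by Faben and Jerrum (2015) for counting homomorphisms.

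\begin{definition}
Let $c_i$, $i\in\Z_\ell$, be a cycle of length $\ell$, with $f(c_i)=c_{i+1}$. Its \emph{word} is $(\tau(c_0),\dots,\tau(c_{\ell-1}))$, taken up to rotation. The word is a \emph{square} if $\ell$ is even and $\tau(c_{i+\ell/2})=\tau(c_i)$ for all $i$. It is \emph{foldable} if there are types $\theta_i$ such that
\begin{equation}\label{fold}
h(\theta_i)=h(c_i),\qquad \omega(\theta_i)\triangle\omega(c_i)=\{\theta_{i-1}\}\qquad(i\in\Z_\ell).
\end{equation}
\end{definition}

\begin{theorem}\label{parity}
A BN is decomposable with respect to outputs of order $1$ if and only if every word that is neither a square nor foldable is the word of an even number of cycles. In algebraic form, the condition can be tested, and $T$ constructed when it holds, in time $O(N\log N)$.
\end{theorem}

Intuitively, a cycle can be paired with another cycle, with its own opposite half, or with transient states that flow into it. The types record what the trees attached to the cycle allow.

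\begin{proof}
(Necessity) Fix a $2$-partition. We first show that a block $\{a,b\}$ of transient states has $\tau(a)=\tau(b)$, by induction on the larger height of the subtrees at $a$ and $b$. The set $f^{-1}\{a,b\}=\ch(a)\cup\ch(b)$ is a union of blocks of transient states of smaller height. Hence $\omega(a)\triangle\omega(b)=\emptyset$. Since also $h(a)=h(b)$, the claim follows. Consequently,
\begin{equation}\label{even}
\odd(U)=\emptyset\quad\text{for every union of blocks } U\subset A\setminus P.
\end{equation}

Take a cycle $(c_i)_{i\in\Z_\ell}$ and let $t_i$ be the partner of $c_i$. Then $f(t_i)\in\{c_{i+1},t_{i+1}\}$, and
\begin{equation}\label{Ui}
U_i=f^{-1}\{c_i,t_i\}\setminus\{c_{i-1},t_{i-1}\}
\end{equation}
is a union of blocks.

Suppose that all $t_i$ are transient. Then $U_i$ is $\ch(c_i)\cup\ch(t_i)$ with its element $t_{i-1}$ removed. By \eqref{even}, the types $\theta_i=\tau(t_i)$ satisfy \eqref{fold}, so the word is foldable.

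Suppose that some $t_i$ is periodic. Since $f$ is injective on $P$, we have $f(t_i)=t_{i+1}$. Repeating the argument shows that $(t_i)$ is a cycle of length $\ell$. Now $U_i=\ch(c_i)\cup\ch(t_i)$, and \eqref{even} gives $\tau(c_i)=\tau(t_i)$. If the two cycles coincide, then $t_i=c_{i+j}$ for some $j\neq0$ in $\Z_\ell$. The partner of $c_j$ is both $c_0$ and $c_{2j}$, so $j=\ell/2$ and the word is a square.

Thus the partition matches, two by two, the cycles of any word that is neither a square nor foldable.

(Sufficiency) We first choose a partner $t_i$ for each periodic state $c_i$. On a cycle with a square word, let $t_i=c_{i+\ell/2}$. Match two by two the cycles of each word that is neither a square nor foldable, and pair corresponding states of matched cycles.

Each remaining cycle has a solution of \eqref{fold}. Rotate the indices so that $\theta_{\ell-1}$ has the largest nesting depth. Then $\theta_{\ell-1}\notin\omega(\theta_0)$, so $\theta_{\ell-1}\in\omega(c_0)$. Choose $t_{\ell-1}\in\ch(c_0)$ of this type. For $i=\ell-1,\dots,1$ in turn, \eqref{fold} allows us to choose $t_{i-1}\in\ch(c_i)\cup\ch(t_i)$ of type $\theta_{i-1}$. By construction $f^{\ell-i}(t_i)=c_0$, and so $f^\ell(t_i)=c_i$. Hence the $t_i$ are distinct, and they differ from the states chosen for other cycles.

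Let $B$ be the union of all the pairs chosen so far. Each pair has one color, and $f$ induces a permutation of these pairs. Therefore $f^{-1}\{c_i,t_i\}\setminus B$ is the set $U_i$ of \eqref{Ui}. In all three cases $\odd(U_i)=\emptyset$, so $U_i$ can be split into pairs of equal type. Whenever such a pair $\{a,b\}$ is formed, $\odd(\ch(a)\cup\ch(b))=\emptyset$, and we split $\ch(a)\cup\ch(b)$ in the same way. Since $f(B)\subset B$ and every trajectory enters $B$, each state outside $B$ is paired exactly once. The result is a $2$-partition.

(Running time) Number the types from the leaves upward, storing each color and sorted list $\omega(a)$ in a single trie. The lists have total length $O(N)$, so this takes time $O(N\log N)$. Squares are recognized directly. Equal words are grouped within the same bound by using their least rotations, which are computable in linear time (Booth, 1980).

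For a transient state $t$, let $\phi(t)$ be the unique periodic state with $f^i(t)=f^i(\phi(t))$ for large $i$. One traversal of the forest computes $\phi$. Form a digraph whose vertices are the pairs $(\phi(t),\tau(t))$. Draw an arc from $(c,\theta)$ to $(c',\theta')$ if
\[
f(c')=c,\qquad h(\theta)=h(c),\qquad \omega(\theta)\triangle\omega(c)=\{\theta'\}.
\]
The sufficiency proof realizes any solution of \eqref{fold} by transient states with $\phi(t_i)=c_i$. So a cycle of length $\ell$ has a foldable word exactly when it is the projection of a cycle of length $\ell$ in this digraph.

Each vertex has at most one outgoing arc. For $(\phi(t),\tau(t))$ it is found in time $O(|\ch(t)|+\log N)$, because there is no arc unless $|\omega(\phi(t))|\le|\omega(t)|+1$. Thus all foldable words, with solutions of \eqref{fold}, are found in time $O(N\log N)$. The construction of the pairs then needs only scanning and sorting of the sets of children.
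\end{proof}

\begin{example}
Let $L=\delta_8[1,2,3,4,2,4,3,4]$ and $H=\delta_2[1,1,1,1,1,1,2,2]$. The classes are $\{1,\dots,6\}$ and $\{7,8\}$. Both have even size, so the odd-class test of Zou and Zhu (2014, Corollary 2) gives no answer. Put $\alpha=(1,\emptyset)$ and $\beta=(2,\emptyset)$. The fixed points $1,2,3,4$ have the types
\[
\alpha,\qquad (1,\{\alpha\}),\qquad (1,\{\beta\}),\qquad (1,\{\alpha,\beta\}).
\]
The word $(\alpha)$ occurs once. It is not a square, and it is not foldable because $\omega(\theta)=\{\theta\}$ is impossible. So order $1$ fails. The class $\{7,8\}$ excludes higher orders, and the BN is undecomposable.

Now take $L=\delta_8[1,2,3,4,2,6,3,3]$ with the same $H$. The classes are unchanged. The word $(\alpha)$ occurs four times, and the word of the fixed point $2$ is foldable with $\theta_0=\alpha$. We obtain the blocks $\{1,3\},\{2,5\},\{4,6\},\{7,8\}$ and $T=\delta_8[1,3,2,5,4,6,7,8]$.
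\end{example}

For BNs of bounded width, routine dynamic programming handles every order.

\begin{proposition}\label{dp}
For a BN of width at most $w<\infty$ in algebraic form, a $k$-partition can be found, or shown not to exist, in time $w^{O(w)}N+O(N\log N)$.
\end{proposition}

\begin{proof}
For each class $C$, let $D_C$ be the set of its partitions into $k$-sets, so $|D_C|\le w^w$. Let $C^+$ be the class containing $f(C)$. Process the classes that are not periodic under $C\mapsto C^+$, from the leaves inward. When processing $C$, retain $\pi'\in D_{C^+}$ only if $f|_C$ respects $(\pi,\pi')$ for some retained $\pi\in D_C$. By induction, a partition is retained exactly when it extends to all the processed classes feeding into its class.

For each cycle of classes, form the Boolean matrices that record which pairs of retained partitions of consecutive classes are respected by $f$. By Lemma \ref{local}, a $k$-partition exists exactly when the Boolean product around every cycle has a nonzero diagonal entry. Tracing the choices back constructs it.
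\end{proof}

\section{A local condition for BCNs of width at most six}

We now allow any number of inputs and take $d=1$. A class of odd size excludes a $2$-partition. So assume that the classes $C_1,\dots,C_r$ have sizes in $\{2,4,6\}$. Let $D_a$ be the set of \emph{pairings} of $C_a$, that is, its partitions into pairs. Then $|D_a|\le15$.

For $1\le a,b\le r$, let $R_{ab}\subset D_a\times D_b$ consist of the pairs $(\alpha,\beta)$ such that
\begin{itemize}
\item $f_j|_{C_a}$ respects $(\alpha,\beta)$ whenever $f_j(C_a)\subset C_b$;
\item $f_j|_{C_b}$ respects $(\beta,\alpha)$ whenever $f_j(C_b)\subset C_a$;
\item $\alpha=\beta$ if $a=b$.
\end{itemize}
By Lemma \ref{local}, the $2$-partitions are the tuples $(\alpha_1,\dots,\alpha_r)$ with $(\alpha_a,\alpha_b)\in R_{ab}$ for all $a,b$. Regard the relations as Boolean matrices. Repeat the following update, over all indices $a,b,c$ (not necessarily distinct), until nothing changes:
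\begin{equation}\label{prune}
R_{ab}\leftarrow R_{ab}\wedge(R_{ac}R_{cb}),\qquad R_{ba}\leftarrow R_{ab}^{\mathrm T}.
\end{equation}
Here the product is Boolean and $\wedge$ is entrywise.

\begin{theorem}\label{six}
Assume that every class of BCN \eqref{bcn} has $2$, $4$ or $6$ states. Then the BCN is decomposable with respect to outputs of order $1$ if and only if all $R_{ab}$ are nonzero when \eqref{prune} terminates. In algebraic form, the test and the construction of $T$ take time $O(2^mN\log N+N^3)$.
\end{theorem}

Procedure \eqref{prune} is known as path consistency. It is exact for relations preserved by a majority operation (Jeavons, Cohen, \& Cooper, 1998). The new ingredient is that pairings of at most six points carry a majority operation that is compatible with all maps, including noninjective ones.

Let $\alpha,\beta,\gamma$ be pairings of a set $X$ with $|X|\le6$. Let $J$ be the partition of $X$ into the connected components of the graph with edge set $\beta\cup\gamma$. Its blocks have even size, and its blocks of size two are the common pairs of $\beta$ and $\gamma$. Define $g(\alpha,\beta,\gamma)$ to be \emph{the pairing that refines $J$ and contains every pair of $\alpha$ lying inside a block of $J$}.

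There is exactly one such pairing. If $J=\{X\}$, it is $\alpha$. If all blocks of $J$ are pairs, it is $J$. Otherwise $J$ has a block $W$ of size four and a block of size two. At most two pairs of $\alpha$ meet the smaller block, so some pair of $\alpha$ lies in $W$, and this pair determines the pairing of $W$. The definition gives
\begin{equation}\label{maj}
g(\alpha,\alpha,\beta)=g(\alpha,\beta,\alpha)=g(\beta,\alpha,\alpha)=\alpha.
\end{equation}

\begin{lemma}\label{poly}
Let $\alpha,\beta,\gamma$ be pairings of $X$ and let $\alpha',\beta',\gamma'$ be pairings of $X'$, where $|X|,|X'|\le6$. If $\varphi:X\to X'$ respects $(\alpha,\alpha')$, $(\beta,\beta')$ and $(\gamma,\gamma')$, then it respects $(g(\alpha,\beta,\gamma),g(\alpha',\beta',\gamma'))$.
\end{lemma}

\begin{proof}
Write $g$ and $g'$ for the two pairings, and $J$ and $J'$ for the partitions used to define them. Following paths shows that $\varphi$ respects $(J,J')$. Let $\{a,b\}\in g$. We may assume $\varphi(a)\ne\varphi(b)$. These two points lie in one block $W'$ of $J'$, and we must show that they form a pair of $g'$.

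If $\{a,b\}\in\alpha$, its image is a pair of $\alpha'$ inside $W'$, and so belongs to $g'$. If $\{a,b\}$ is a block of $J$, its image is a common pair of $\beta'$ and $\gamma'$, and again belongs to $g'$.

In the only remaining case, $J=\{W,\{u,v\}\}$ with $a,b\in W$, and $\alpha$ contains $\{a,u\}$ and $\{b,v\}$. If $\varphi(u)=\varphi(v)$, then $\varphi(a)$ and $\varphi(b)$ both lie in the pair of $\alpha'$ containing this point. They therefore form a pair of $\alpha'$ inside $W'$, which belongs to $g'$.

If $\varphi(u)\ne\varphi(v)$, then $\{\varphi(u),\varphi(v)\}$ is a common pair of $\beta'$ and $\gamma'$, hence a block of $J'$. The conclusion is clear when $|W'|=2$. Otherwise $|W'|=4$ and $X'=W'\cup\{\varphi(u),\varphi(v)\}$. Then $\{\varphi(a),\varphi(u)\}$ and $\{\varphi(b),\varphi(v)\}$ are pairs of $\alpha'$. The third pair of $\alpha'$ is $W'\setminus\{\varphi(a),\varphi(b)\}$. It belongs to $g'$, and hence so does its complement in $W'$.
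\end{proof}

\begin{proof}[Proof of Theorem \ref{six}]
(Necessity) If $(\alpha_1,\dots,\alpha_r)$ is a $2$-partition, no update deletes any of the pairs $(\alpha_a,\alpha_b)$.

(Sufficiency) We include the standard argument. By Lemma \ref{poly}, the initial relations are closed under coordinatewise application of $g$. Intersections, products and transposes preserve this property, so the final relations have it too. They also satisfy
\begin{equation}\label{stable}
R_{ab}\subset R_{ac}R_{cb}\qquad\text{for all }a,b,c.
\end{equation}

Start with any $(\alpha_1,\alpha_1)\in R_{11}$. Suppose that $(\alpha_a,\alpha_b)\in R_{ab}$ for all $a,b<e$, where $2\le e\le r$. We show by induction on $|I|$ that, for each nonempty $I\subset\{1,\dots,e-1\}$, some $\beta\in D_e$ satisfies $(\alpha_a,\beta)\in R_{ae}$ for all $a\in I$.

For $|I|\le2$, this follows from \eqref{stable}. Otherwise choose distinct $a_1,a_2,a_3\in I$, and let $\beta_i$ work for $I\setminus\{a_i\}$. Fix $a\in I$. Each $\beta_i$ occurs in some $R_{eb}\subset R_{ea}R_{ab}$, so there is $\eta_i$ with $(\eta_i,\beta_i)\in R_{ae}$. For at least two values of $i$ we can take $\eta_i=\alpha_a$. By closure and \eqref{maj}, we get $(\alpha_a,g(\beta_1,\beta_2,\beta_3))\in R_{ae}$. This completes the induction.

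Let $\alpha_e$ be the pairing obtained for $I=\{1,\dots,e-1\}$. Since $R_{1e}\subset R_{1e}R_{ee}$ and $R_{ee}$ is diagonal, we also have $(\alpha_e,\alpha_e)\in R_{ee}$. Continuing to $e=r$ gives a $2$-partition.

(Running time) Each of the $r^2$ relations loses an entry at most $225$ times. Each loss requires $O(r)$ updates to be repeated. Hence \eqref{prune} takes time $O(r^3)$. Each $\alpha_e$ is then found by trying at most $15$ candidates.
\end{proof}

\section{Hardness of searching for a CC-PEVP}

Let $F$ be a CNF formula with three literals per clause, repetitions being allowed. Let $|F|$ be its number of variables plus clauses. We write a literal as $(v,b)$; it is true when the variable $v$ has the value $b\in\{0,1\}$.

\begin{theorem}\label{hard}
Given $F$ and $d$, the following can be constructed in algebraic form, in time polynomial in $|F|$ and $2^d$:
\begin{enumerate}
\item[(a)] if $d\ge1$, a globally controllable BCN with one input, one output and width at most $\max\{8,2^{d+1}\}$;
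\item[(b)] if $d\ge2$, a BN with one output.
\end{enumerate}
Each network has $n=d+O(\log|F|)$ nodes. If $F$ is satisfiable, it is decomposable with respect to outputs of order $d$ and of no other positive order. If $F$ is unsatisfiable, it is undecomposable.
\end{theorem}

\subsection{Networks with one input}

The number eight comes from the cube $E=\{0,1\}^3$. A pairing of $E$ can keep any two prescribed coordinates constant on every pair, but it cannot keep all three constant. This behaves like a clause.

For points $x,x'$ of a set, let $\psi_{x,x'}$ be the self-map that fixes $x$ and sends every other point to $x'$. If a partition $\pi$ has no singleton block, then
\begin{equation}\label{force}
\psi_{x,x'}\text{ respects }(\pi,\pi)\iff x\text{ and }x'\text{ lie in one block of }\pi.
\end{equation}

A \emph{diagram} is a directed multigraph whose arcs are labelled by maps $E\to E$. A \emph{$k_0$-solution} assigns to each vertex $i$ a partition $\pi_i$ of $E$ into $k_0$-sets, so that the label of each arc $i\to i'$ respects $(\pi_i,\pi_{i'})$.

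\begin{lemma}\label{diagram}
For each $k_0\in\{2,4\}$, there is a diagram that has a $k_0$-solution if and only if $F$ is satisfiable. Its vertices are the variables and clauses of $F$. It has one arc for each occurrence of a literal and at most one loop at each clause.
\end{lemma}

\begin{proof}
Let $k_0=2$, and fix distinct points $o,q_0,q_1\in E$. If $(v,b)$ is the $i$th literal of the clause $\gamma$, draw an arc $\gamma\to v$. Its label sends $e$ to $o$ if $e_i=0$, and to $q_b$ if $e_i=1$.

Given a satisfying assignment, let $\pi_v$ contain $\{o,q_b\}$, where $b$ is the value of $v$. For each $\gamma$, choose the position $i$ of a true literal, and let $\pi_\gamma$ pair the points that differ only in coordinate $i$. The $i$th label maps every pair onto a block, and the other two labels are constant on every pair. So this is a solution.

Conversely, a solution has $\{o,q_b\}\in\pi_v$ for at most one $b$. Give $v$ this value, or any value if there is none. The two points of any pair of $\pi_\gamma$ differ in some coordinate $i$. The $i$th label then forces the $i$th literal of $\gamma$ to be true.

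Now let $k_0=4$, and fix distinct points $o,o',q_1,q_2,q_3\in E$. Let $\beta_0$ and $\beta_1$ be the partitions of $E$ by the first and by the second coordinate. Put the loop $\psi_{o,o'}$ at each clause. If $(v,b)$ is the $i$th literal of $\gamma$, draw an arc $v\to\gamma$ whose label sends one block of $\beta_b$ to $o$ and the other to $q_i$. This label respects $(\pi_v,\pi_\gamma)$ exactly when $\pi_v=\beta_b$ or $o$ and $q_i$ lie in one block of $\pi_\gamma$.

Given a satisfying assignment, put $\pi_v=\beta_b$, where $b$ is the value of $v$. Let $\pi_\gamma$ contain $\{o,o',q_1,q_2,q_3\}\setminus\{q_i\}$, where $i$ is the position of a true literal. This is a solution.

Conversely, given a solution, assign $b$ to $v$ if $\pi_v=\beta_b$, and any value if $\pi_v$ is neither $\beta_0$ nor $\beta_1$. By \eqref{force}, the block of $o$ in $\pi_\gamma$ contains $o'$, so it misses some $q_i$. The $i$th literal of $\gamma$ is then true.
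\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}(a)]
Put $k=2^d$, $k_0=\min\{k,4\}$, $\kappa=k/k_0$ and $X=E\times\Z_\kappa$. Then $|X|=\max\{8,2^{d+1}\}$. Call the sets $\{e\}\times\Z_\kappa$ \emph{clusters}. Fix a $k_0$-set $K_0\subset E$, put $K=K_0\times\Z_\kappa$, and fix $x_*\in K$.

Take the diagram of Lemma \ref{diagram}. Add isolated vertices so that the vertex set is $\Z_r$, where $r=O(|F|)$ is a power of two and $0$ is one of the new vertices. Replace each label $\varphi$ by $\varphi\times\mathrm{id}:X\to X$. Add the following loops:
\begin{itemize}
\item at every vertex, the shift $\rho(e,\xi)=(e,\xi+1)$ and the maps $\psi_{(e,0),(e,1)}$ for $e\in E$ (these maps are constant if $\kappa=1$);
\item at vertex $0$, the maps $\psi_{x_*,(e,0)}$ for $e\in K_0$.
\end{itemize}
Add identity loops until every vertex has exactly $\lambda$ outgoing arcs, where $\lambda$ is the least power of two for which this is possible. For $0\le t<\lambda$, let the $t$th arc from $i$ have head $\nu(i,t)$ and label $\varphi_{i,t}$.

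The state set is $\Z_r\times\{0,\dots,\lambda-1\}\times X$. Define
\begin{align*}
f_1(i,t,x)&=\begin{cases}(i,t+1,x),&t<\lambda-1,\\ (i+1,0,x_*),&t=\lambda-1,\end{cases}\\
f_2(i,t,x)&=(\nu(i,t),0,\varphi_{i,t}(x)).
\end{align*}
The output bit is $1$ on the states $(0,0,x)$ with $x\in K$, and $0$ elsewhere. The number of states is the power of two
\begin{equation}\label{size}
N=8r\lambda\kappa,
\end{equation}
so $n=d+O(\log|F|)$. The states with a given $(i,t)$ form a \emph{layer}.

Under repeated use of $f_1$, a trajectory visits the $r\lambda$ layers cyclically. After at most $\lambda$ steps its last coordinate is $x_*$, and from then on its output is $1$ exactly in the layer $(0,0)$. States in different layers are therefore distinguishable, and the width is at most $|X|$.

The map $f_1$ leads from every state to every $(i,0,x_*)$. From the layer $(i,0)$, applying $f_1$ exactly $t$ times and then $f_2$ executes the $t$th arc. The loop $\psi_{(e,0),(e,1)}$ leads into the cluster of $e$, and $\rho$ reaches all points of that cluster. Further use of $f_1$ reaches every $(i,t,x)$. So the BCN is globally controllable.

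Suppose that there is a $k'$-partition with $k'\ge2$. Each block lies in a layer. For $t<\lambda-1$, the map $f_1$ is a bijection from the layer $(i,t)$ to the layer $(i,t+1)$, so it maps blocks onto blocks. Hence all layers of the vertex $i$ carry the same partition $\Pi_i$ of $X$. The condition on $f_2$ says that $\varphi_{i,t}$ respects $(\Pi_i,\Pi_{\nu(i,t)})$.

By \eqref{force}, $(e,0)$ and $(e,1)$ share a block of $\Pi_i$. Applying $\rho$ repeatedly shows that each cluster lies in one block. The extra loops at $0$ then put all of $K$ in one block of $\Pi_0$. This block has one color in the layer $(0,0)$, so it equals $K$, and $k'=k$. Every block of every $\Pi_i$ thus consists of $k_0$ clusters. The induced partitions of $E$ form a $k_0$-solution, so $F$ is satisfiable.

Conversely, let $F$ be satisfiable and take a $k_0$-solution. Extend it to the added vertices in any way with $K_0\in\pi_0$. In each layer $(i,t)$, use the blocks $S\times\Z_\kappa$ with $S\in\pi_i$. Each block has one color, and $f_1$ and all the labels respect these partitions. This is a $k$-partition. Proposition \ref{zz} completes the proof.
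\end{proof}

\subsection{Networks without inputs}

Without inputs, each class has only one successor class, so the preceding construction is unavailable. We use instead the fact that the preimage of a block meets each class in a multiple of $k$ states. The next lemma adapts to congruences modulo four the classical reductions from satisfiability to three-dimensional matching and on to 4-Partition (Garey \& Johnson, 1979). We give it explicitly because its form matters for circuits.

\begin{lemma}\label{weights}
From $F$ one can construct in polynomial time a set $Y$ and a family of weight functions $Y\to\{0,1,2,3\}$ with the following property. The formula $F$ is satisfiable if and only if $Y$ can be partitioned into $4$-sets on each of which every weight function has sum divisible by $4$.
\end{lemma}

\begin{proof}
Index the variables by $\Z_V$ and the clauses by $\Z_\Gamma$. For $v\in\Z_V$, $\gamma\in\Z_\Gamma$ and $b\in\{0,1\}$, introduce distinct elements forming the sets
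\[
U_1=\{\ell_{v,\gamma,b}\},\qquad U_2=\{e_{v,\gamma},s_{v,\gamma}\},\qquad U_3=\{e'_{v,\gamma},s'_{v,\gamma}\}.
\]
Let $\mathcal T$ be the following list of triples:
\begin{enumerate}
\item $(\ell_{v,\gamma,b},e_{v,\gamma+b},e'_{v,\gamma})$ for all $v,\gamma,b$;
\item $(\ell_{v,\gamma,b},s_{0,\gamma},s'_{0,\gamma})$ for each of the three literals $(v,b)$ of each clause $\gamma$;
\item $(\ell_{v,\gamma,b},s_{v',\gamma},s'_{v',\gamma})$ for all $v,\gamma,b$ and all $v'\neq0$.
\end{enumerate}
An \emph{exact cover} is a sublist containing every element exactly once. To cover all $e_{v,\gamma}$ and $e'_{v,\gamma}$ exactly once for a fixed $v$, one must take the triples of the first kind with the same $b$ for all $\gamma$. Interpret this choice as giving $v$ the value $1-b$. For each $\gamma$, the $V$ uncovered elements $\ell_{v,\gamma,\cdot}$ then correspond to the true literals. The pair $s_{0,\gamma},s'_{0,\gamma}$ can be covered exactly when one of these literals occurs in $\gamma$. Triples of the third kind cover the other $V-1$. Thus an exact cover exists if and only if $F$ is satisfiable.

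No triple is listed more than three times. For each element we designate one entry of $\mathcal T$ that contains it:
\begin{itemize}
\item for $\ell_{v,\gamma,b}$, its triple of the first kind;
\item for $e_{v,\gamma}$ and $e'_{v,\gamma}$, the triple of the first kind with $b=0$;
\item for $s_{0,\gamma}$ and $s'_{0,\gamma}$, the triple of the first literal of $\gamma$;
\item for $s_{v',\gamma}$ and $s'_{v',\gamma}$ with $v'\ne0$, the triple with $v=0$ and $b=0$.
\end{itemize}

Put $Y=\mathcal T\times\{0,1,2,3\}$. For $i\ge1$, call $(\sigma,i)$ a \emph{token} of the $i$th element $u$ of $\sigma$. It is \emph{marked} if $\sigma$ is the designated entry of $u$. For each element $u$, let the weight $a_u$ be $1$ on the tokens of $u$, and $3$ on the points $(\sigma,0)$ with $u$ in $\sigma$. Let the weight $a_*$ be $1$ on marked tokens of elements of $U_1\cup U_2$, and $2$ on marked tokens of elements of $U_3$. All other values are $0$.

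Given an exact cover, group each $(\sigma,0)$ with one token of each element of $\sigma$. Use marked tokens if $\sigma$ is in the cover, and unmarked tokens otherwise. This is possible because each element has one token per occurrence, and exactly one of them is marked. All the sums are $0$ or $4$.

Conversely, take a partition with the stated property. Suppose that one of its sets has $n_i$ points in $\mathcal T\times\{i\}$. Summing $a_u$ over $u\in U_i$ gives $n_i\equiv n_0\pmod4$ for $i=1,2,3$. Since $\sum_i n_i=4$, we get $n_0\in\{0,1,4\}$. If $n_0=4$, every element occurs in none or all of the four triples, so they are identical, which is impossible. There are $|\mathcal T|$ sets, so every set has $n_0=n_1=n_2=n_3=1$.

The weights $a_u$ now force the three tokens grouped with $(\sigma,0)$ to belong to the elements of $\sigma$. The weight $a_*$ forces all or none of them to be marked. The triples grouped with marked tokens form an exact cover.
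\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}(b)]
Put $k=2^d$ and $\kappa=k/4$. To the weights of Lemma \ref{weights} add, for each $y\in Y$, the weight equal to $4$ at $y$ and $0$ elsewhere. Each weight has a binary name of length $O(\log|F|)$, formed from its kind and its indices. Prefixing a $1$ turns the name into a positive integer $j$, and we denote the weight by $a_j$. Put
\[
\widehat Y=Y\times\Z_\kappa,\qquad X_j=\{(y,\xi,l):(y,\xi)\in\widehat Y,\ 1\le l\le a_j(y)\}.
\]
The BN has four kinds of states.
\begin{enumerate}
\item The points of $\widehat Y$ are fixed and have output $1$.
\item For each weight $a_j$ there are states $(j,t,x)$ with $0\le t\le j$ and $x\in X_j$. The output is $1$ if $t=j$, and $0$ otherwise. We put $f(j,t,x)=(j,t-1,x)$ for $t>0$, and $f(j,0,(y,\xi,l))=(y,\xi)$.
\item A set $K$ of $k$ states with output $0$ consists of a fixed point $o$ and a cycle of length $k-1$.
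\item Encode the preceding states by binary strings of length $n=d+O(\log|F|)$. Every unused string is a \emph{padding state}, with output $1$ and successor $o$.
\end{enumerate}
The output sequence is $1^\infty$ on $\widehat Y$, $0^\infty$ on $K$, and $10^\infty$ on the padding states. From $(j,t,x)$ it is $10^j1^\infty$ if $t=j$, and $0^{t+1}1^\infty$ if $t<j$. Hence $\widehat Y$, $K$ and each top layer $\{(j,j,x):x\in X_j\}$ are classes.

Suppose that there is a $k'$-partition with $k'\ge2$. The block of $o$ lies in $K$, is mapped into itself, and contains a state of the cycle. So it equals $K$, and $k'=k$. Let $S\subset\widehat Y$ be a block. Its preimage under $f^{j+1}$ meets the top layer of $a_j$ in a union of blocks. Counting this set gives
\begin{equation}\label{divide}
\sum_{(y,\xi)\in S}a_j(y)\equiv0\pmod{4\kappa}.
\end{equation}
For the added weights, \eqref{divide} says that $S$ contains all or none of each set $\{y\}\times\Z_\kappa$. Thus $S=S_0\times\Z_\kappa$ with $|S_0|=4$. For the original weights, \eqref{divide} says that their sums on $S_0$ are divisible by $4$. By Lemma \ref{weights}, $F$ is satisfiable.

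Conversely, let $F$ be satisfiable. Lemma \ref{weights} gives a partition of $\widehat Y$ into sets $S=S_0\times\Z_\kappa$ satisfying \eqref{divide} for all the weights. Split the preimage of each $S$ in $X_j$ into $k$-sets, and use this partition of $X_j$ for every $t$. Take $K$ as a block. The number of padding states is a multiple of $k$, because $k$ divides $2^n$ and all other states are already in blocks. Split the padding states arbitrarily into $k$-sets. The result is a $k$-partition.
\end{proof}

\subsection{The classification and its consequences}

\begin{proof}[Proof of Theorem \ref{main}]
Cases (i) and (ii) follow from Theorem \ref{parity} and Proposition \ref{dp}. In case (iii) with $d=1$, either some class is odd and the answer is negative, or Theorem \ref{six} applies. In case (iii) with $d\ge2$, no class has room for two blocks. By Lemma \ref{local}, the answer is positive exactly when every class has size $2^d$. This last subcase is the equal-size criterion of Liu and Zhu (2026).

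The remaining cases are $m\ge1$ with $w\ge\max\{8,2^{d+1}\}$, and $m=0$ with $d\ge2$ and $w=\infty$. The width and a proposed partition can be checked in time polynomial in the size of the algebraic form. So the problem is in NP in algebraic form. It is in NEXP in logical form, since the circuits can first be expanded into tables. NP-hardness follows from Theorem \ref{hard}, with unused inputs added if $m>1$.

For the logical form we use Succinct 3-SAT, which is NEXP-complete (Papadimitriou \& Yannakakis, 1986; Papadimitriou, 1994, Chapter 20). The numbers of variables and clauses of $F$ are given in binary, and a circuit returns the $i$th literal of the clause $\gamma$ on input $(\gamma,i)$. The question is whether $F$ is satisfiable. For fixed $d$, the states in both constructions are tuples of $O(\log|F|)$ bits, which is polynomial in the size of this description. It remains to check that successors and outputs can be computed from the description in polynomial time.

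In construction (a), reserve at each variable vertex one arc number for every pair $(\gamma,i)$. Use an identity loop whenever Lemma \ref{diagram} provides no such outgoing arc. Enlarge $\lambda$ accordingly, and give the other arcs fixed numbers. Extra identity loops do not affect the proof. Now $\nu(i,t)$ and $\varphi_{i,t}$ are obtained by arithmetic on indices and at most one evaluation of the circuit.

In construction (b), name each entry of $\mathcal T$ by its kind and its indices, using $(\gamma,i)$ for the second kind. One evaluation of the circuit suffices to find its three elements. The designation rule then determines which of its tokens are marked, and hence every value $a_j(y)$. With comparisons and subtraction of binary integers, this decides whether a string is a padding state and gives its successor and output.

These polynomial-time procedures can be converted into circuits in polynomial time. This proves NEXP-hardness.
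\end{proof}

Theorem \ref{hard} also applies to the maximum decomposition problem, in which the order is not prescribed.

\begin{corollary}\label{gap}
Fix $0<\varepsilon<1$. For $n$-node networks in algebraic form, it is NP-hard to distinguish those that are undecomposable from those whose maximum order is at least $(1-\varepsilon)n$. This holds for BNs with one output, and also for globally controllable BCNs with one input and one output.
\end{corollary}

\begin{proof}
In Theorem \ref{hard} we have $n-d\le C\log_2|F|$ for an absolute constant $C$. Take $d=2+\lceil(C/\varepsilon)\log_2|F|\rceil$. Then $2^d$ is polynomial in $|F|$, and $n-d\le\varepsilon d\le\varepsilon n$.
\end{proof}

The exponential time hypothesis (ETH) implies that 3-SAT cannot be decided in time $2^{o(|F|)}$ (Impagliazzo, Paturi, \& Zane, 2001). Under this hypothesis, exhaustive search inside the classes is optimal in the hard cases of bounded width, up to a constant in the exponent.

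\begin{corollary}
Fix $m\ge1$, $d\ge1$ and a finite $w\ge\max\{8,2^{d+1}\}$. In algebraic form, $\DEC(m,d,w)$ can be decided in time $2^{O(N)}$. Under ETH, it cannot be decided in time $2^{o(N)}$.
\end{corollary}

\begin{proof}
There are at most $w^N$ ways to partition the classes, which gives the upper bound. For the lower bound, replace each variable of $F$ by one copy per occurrence, and link the copies by a cycle of implications. The size grows by a constant factor, and every variable now occurs a bounded number of times. Then $\lambda=O(1)$ in \eqref{size}, so $N=O(|F|)$.
\end{proof}

\begin{remark}
An odd class, or a word violating Theorem \ref{parity}, is an efficiently checkable obstruction to order one. In the hard cases of Theorem \ref{main}, no family of polynomial-size, efficiently checkable obstructions can be complete unless $\mathrm{NP}=\mathrm{coNP}$. In logical form, these cases have no polynomial-time algorithm unconditionally, since $\mathrm{P}\ne\mathrm{NEXP}$.
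\end{remark}

\section{Conclusions}

We have classified decomposition with respect to outputs for every fixed number of inputs, order and bound on the width. For order one, the search for a CC-PEVP reduces to a parity test when there are no inputs, and to a local consistency test when the classes have at most six states. BNs of bounded width, and BCNs whose classes have no room for two blocks, are also tractable in algebraic form. All remaining cases are NP-complete in algebraic form and NEXP-complete in logical form. We have not determined the exact complexity of the tractable cases when they are given in logical form.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Aho, A. V., Hopcroft, J. E., \& Ullman, J. D. (1974). \emph{The Design and Analysis of Computer Algorithms}. Addison-Wesley.
\item Booth, K. S. (1980). Lexicographically least circular substrings. \emph{Information Processing Letters}, 10, 240--242.
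\item Cheng, D., Li, Z., \& Qi, H. (2010). Realization of Boolean control networks. \emph{Automatica}, 46, 62--69.
\item Cheng, D., Qi, H., \& Li, Z. (2011). \emph{Analysis and Control of Boolean Networks: A Semi-tensor Product Approach}. Springer.
\item Faben, J., \& Jerrum, M. (2015). The complexity of parity graph homomorphism: An initial investigation. \emph{Theory of Computing}, 11, 35--57.
\item Garey, M. R., \& Johnson, D. S. (1979). \emph{Computers and Intractability}. Freeman.
\item Hopcroft, J. E. (1971). An $n\log n$ algorithm for minimizing states in a finite automaton. In \emph{Theory of Machines and Computations} (pp. 189--196). Academic Press.
\item Impagliazzo, R., Paturi, R., \& Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 512--530.
\item Jeavons, P., Cohen, D., \& Cooper, M. C. (1998). Constraints, consistency and closure. \emph{Artificial Intelligence}, 101, 251--265.
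\item Kauffman, S. A. (1969). Metabolic stability and epigenesis in randomly constructed genetic nets. \emph{Journal of Theoretical Biology}, 22, 437--467.
\item Laschov, D., Margaliot, M., \& Even, G. (2013). Observability of Boolean networks: A graph-theoretic approach. \emph{Automatica}, 49, 2351--2362.
\item Li, Y., Feng, J.-E., Cheng, D., \& Jia, Y. (2024). Observability decomposition of Boolean control networks under several kinds of observability. \emph{IEEE Transactions on Automatic Control}, 69, 1340--1347.
\item Li, Y., \& Zhu, J. (2023). Observability decomposition of Boolean control networks. \emph{IEEE Transactions on Automatic Control}, 68, 1267--1274.
\item Liu, M., \& Zhu, J. (2026). On observability decomposition of Boolean control networks. arXiv:2611.32526.
\item Papadimitriou, C. H. (1994). \emph{Computational Complexity}. Addison-Wesley.
\item Papadimitriou, C. H., \& Yannakakis, M. (1986). A note on succinct representations of graphs. \emph{Information and Control}, 71, 181--185.
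\item Zou, Y., \& Zhu, J. (2014). Decomposition with respect to outputs for Boolean control networks. arXiv:1407.2104.
\item Zou, Y., \& Zhu, J. (2015). Kalman decomposition for Boolean control networks. \emph{Automatica}, 54, 65--71.
\item Zou, Y., \& Zhu, J. (2017). Graph theory methods for decomposition w.r.t. outputs of Boolean control networks. \emph{Journal of Systems Science and Complexity}, 30, 519--534.
\end{list}

\end{document}
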